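# THE COST OF RARE WORDS: MINIMAX LIMITS FOR SEMANTIC DIVERSITY UNDER ZIPF'S LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The bot detector CDetect scores a user by fitting a von Mises–Fisher mixture to the mean directions of the user's words. Its error bound is informative only when the harmonic mean of the word counts is large, and under Zipf's law that mean stays bounded. We determine how well any method can estimate the score from $N$ word types. We work in fixed dimension, with Poisson counts whose intensities follow Zipf's law with exponent $1/\alpha>1$. Word means have norm at least $a\in(0,1)$, the mixture fit is locally regular, and a word's direction may depend on its frequency. In this model the minimax error has exact order $(\log N)^{-(1-\alpha)}$. If the intensities are revealed, the order for a one-component fit becomes
$$(\log N)^{(1-\alpha)/2}\exp\Big(-2\sqrt{(1-\alpha)\operatorname{artanh}(a)\log N}\Big).$$
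If they are revealed only within brackets of ratio $B\ge2$, the logarithm of the inverse error has order $\log\log N+B^{-1/4}\sqrt{\log N}$, uniformly in $B$. The first and third results hold for any fixed number of components. Knowing word frequencies therefore helps substantially, but never gives a polynomial rate in this model.

## 1 INTRODUCTION

CDetect (Anonymous, 2027) averages the contextual embeddings of each word in a user's history and normalizes the averages. It then fits a mixture of von Mises–Fisher distributions (movMF; Banerjee et al., 2005) and reports the diversity score $D=\sum_i\pi_i/\kappa_i$. Theorem 1 of that paper bounds the estimation error by
$$O_{\mathbb P}\Big(\sqrt{d\log N/N}+\sqrt{d\log N/n_{\rm eff}}\Big),\tag{1}$$
where $d$ is the embedding dimension, $N$ is the number of word types, and $n_{\rm eff}$ is the harmonic mean of their counts.

Under Zipf's law, a fixed fraction of the word types occur once, however long the history is. Thus $n_{\rm eff}$ stays bounded and (1) does not tend to zero. One could discard rare words, but that assumes they resemble frequent ones. The assumptions behind (1) do not say so, and the geometry of contextual embeddings is known to vary with frequency (Zhou et al., 2022; Nagata & Tanaka-Ishii, 2025).

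We ask how far (1) can be improved when directions may depend on frequency. The difficulty is that *a single occurrence cannot distinguish an ambiguous word from an unambiguous one*. Information about such words must come from comparably rare words that happened to repeat, and the counts do not show which repeated words those are. In the Poisson–Zipf model of Section 3.1, with fixed dimension and a locally regular fit, we prove the following.

- **From the text alone**, the optimal error has order $(\log N)^{-(1-\alpha)}$. The lower bound is an explicit pair of users built from a Bessel function. A reweighted estimator attains it, whereas the plug-in score can be inconsistent.
- **With exact word intensities**, we find the optimal error for one component up to a constant factor. It is smaller than every power of $1/\log N$ and larger than every power of $1/N$.
- **With intensities known within brackets of ratio $B\ge2$**, we determine the logarithm of the optimal error up to constants. The error beats every power of $1/\log N$ exactly when $B=o\big((\log N)^2/(\log\log N)^4\big)$.

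## 2 RELATED WORK

**Populations of parameters.** Tian et al. (2017) and Vinayak et al. (2019) estimate a distribution of coin biases from a few tosses per coin. Lee & Kennedy (2026) find minimax rates for smooth mixing densities, including unequal trial numbers. Lin et al. (2026) find them for threshold functionals with a common number of trials. In these models the trial numbers carry no information about the parameters. Our lower bounds come from that dependence.

**Informative Poisson sample sizes.** The closest model is that of Greenshtein & Ritov (2021), who estimate an average success probability from strata with latent Poisson intensities. They prove consistency and show that convergence can be arbitrarily slow when intensities accumulate at zero. For latent proportions in bivariate Poisson mixtures with fixed support bounds, Ali (2026) finds the leading coefficient in a risk of the form $\exp(-\Theta(\log N/\log\log N))$. Our intensities accumulate at zero according to a power law, and our target is nonlinear in each word's mean. We know of no earlier minimax rate for this problem, with or without side information.

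**Polynomial methods.** We use the established pairing of polynomial estimators with moment-matching lower bounds (Cai & Low, 2011; Wu & Yang, 2016). Logarithmic extrapolation limits, and the use of Bessel and Laguerre functions with Poisson counts, are familiar from the unseen-species problem (Orlitsky et al., 2016; Polyanskiy & Wu, 2019). Favaro & Naulet (2021) study that problem under power laws. Weighting the terms of a telescoping series by inverse probabilities is the device of Rhee & Glynn (2015). The constant $\operatorname{artanh}a$ enters through a theorem of Eremenko & Yuditskii (2007).

## 3 METHOD

### 3.1 Problem Setup

Fix $d\ge2$, $K\ge1$ and $a,\alpha\in(0,1)$, and write
$$\beta=1-\alpha,\qquad \omega=\operatorname{artanh}a,\qquad t=\log N.$$
The $N$ retained words are independent, and each is generated as follows.

1. Its intensity $\lambda>0$ has density $\nu(\lambda)=\frac{\alpha}{\Gamma(\beta)}(1-e^{-\lambda})\lambda^{-1-\alpha}$.
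2. Its occurrence law $Q$, a probability measure on $\mathbb S^{d-1}$, is drawn from an unknown distribution $\Pi_\lambda$.
3. Given $(\lambda,Q)$, its count $n$ is Poisson$(\lambda)$ conditioned on $n\ge1$. Its occurrences $x_1,\dots,x_n$ are independent draws from $Q$.

This is the law of the observed words when the intensities form a Poisson process with density proportional to $\lambda^{-1-\alpha}$, conditioned on $N$ words appearing. The intensity of rank $r$ then decays like $r^{-1/\alpha}$, which is Zipf's law. A user is a kernel $\Pi=(\Pi_\lambda)_{\lambda>0}$.

Let $m=\int x\,dQ(x)$ be the word's mean, let $\rho=m/\|m\|$ be its direction, and let $P$ be the law of $\rho$. Write the movMF density as $q_\vartheta$, where
$$\vartheta=(\pi_1,\dots,\pi_{K-1},\kappa_1\mu_1,\dots,\kappa_K\mu_K).$$
Put
$$M_P(\vartheta)=-\int\log q_\vartheta\,dP,\qquad s_\vartheta=-\nabla_\vartheta\log q_\vartheta,\qquad D(\vartheta)=\sum_{i=1}^K\frac{\pi_i}{\kappa_i}.$$

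As in the analysis of CDetect, the fit is local. Fix any $\vartheta_0$ with positive weights and distinct nonzero vectors $\kappa_i\mu_i$, and let $P_0$ have density $q_{\vartheta_0}$. Fix $\gamma>0$ and a closed ball $\mathcal U$ centered at $\vartheta_0$ on which all weights and concentrations are positive and $\nabla^2M_{P_0}\succeq2\gamma I$. Such a choice always exists (Appendix A). The target is $D^\star=D(\vartheta^\star)$, where $\vartheta^\star$ minimizes $M_P$ on $\mathcal U$.

An estimator knows $\mathcal U$ and the fixed parameters, and sees $(Y,n,x_1,\dots,x_n)$ for each word. We consider three kinds of side information $Y$:

- **none:** $Y$ is constant;
- **exact:** $Y=\lambda$;
- **brackets of ratio $B$:** $Y=B^{\lceil\log_B\lambda\rceil}$, so that $Y/B<\lambda\le Y$.

Constants $c,C>0$ may depend on $d,K,a,\alpha,\vartheta_0,\mathcal U,\gamma$, but not on $N$ or $B$. The symbol $\asymp$ means equality up to such constants, and $N$ is always sufficiently large.

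### 3.2 Polynomial Representation of the Score Function

On $\mathcal U\times\{m: a\le\|m\|\le1\}$ we expand
$$s_\vartheta(m/\|m\|)=\sum_{k\ge1}F_k(\vartheta,m),\tag{2}$$
where $F_k$ is continuous in $\vartheta$ and polynomial of degree at most $k$ in $m$. Appendix A gives such an expansion in which $\epsilon_k=\sup\|F_k\|$ satisfies
$$\epsilon_k\le Ce^{-ck}\quad\text{for every }K,\qquad \epsilon_k\le Ck^{-1/2}e^{-\omega k}\quad\text{for }K=1.\tag{3}$$
For a word with $n\ge k$, define $\widehat F_k(\vartheta)$ by replacing each monomial $m_{i_1}\cdots m_{i_j}$ with $x_{1,i_1}\cdots x_{j,i_j}$. This is unbiased for $F_k(\vartheta,m)$.

### 3.3 Reweighted Diversity Score

Only words with at least $k$ occurrences supply $\widehat F_k$, so we reweight them to represent the whole vocabulary. Choose a cutoff $k_0$ and weights $W_k=W_k(Y,n)$ that vanish when $n<k$. Set
$$\widehat G(\vartheta)=\frac1N\sum_{w=1}^N\sum_{k\le k_0}W_{k,w}\widehat F_{k,w}(\vartheta),\qquad \widehat\vartheta\in\arg\min_{\mathcal U}\|\widehat G\|,\qquad \widehat D=D(\widehat\vartheta).\tag{4}$$
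Good weights have moderate variance and make $\mathbb E[W_k\mid\lambda]$ close to one for most $\lambda$. Appendix B constructs them for each kind of side information.

## 4 THEORETICAL ANALYSIS

We consider all users who satisfy two conditions.

**Assumption 1 (Nonvanishing means).** *Almost surely $\|m\|\ge a$.*

**Assumption 2 (Regular fit).** *The function $M_P$ is $\gamma$-strongly convex on $\mathcal U$, and its minimizer $\vartheta^\star$ is an interior point.*

The directions are independent with common law $P$. These users therefore satisfy Assumptions 1–3 of Anonymous (2027), with dependency degree zero. Let
$$R_N=\inf_{\widehat D}\sup_\Pi\mathbb E|\widehat D-D^\star|,$$
where the infimum is over all estimators. A superscript indicates the side information.

We first show that the failure of (1) to converge reflects the estimator as well as the bound.

**Proposition 1 (Inconsistency of the plug-in score).** *Almost surely, $n_{\rm eff}$ converges to a limit of at most $1/\alpha$. For $K=1$, there is a user satisfying Assumptions 1–2 whose plug-in score, fitted by maximum likelihood to the normalized word averages, converges to a value larger than $D^\star$.*

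Reweighting restores consistency, but no method converges quickly.

**Theorem 1 (No side information).** *Under Assumptions 1–2, for every fixed $K$,*
$$R_N^{\rm none}\asymp(\log N)^{-(1-\alpha)}.$$

Accuracy $\varepsilon$ therefore requires $\exp(\Theta(\varepsilon^{-1/(1-\alpha)}))$ word types. The rate is, up to constants, the fraction of retained words with intensity below $1/\log N$.

**Theorem 2 (Exact intensities).** *Under Assumptions 1–2, for $K=1$,*
$$R_N^{\rm exact}\asymp(\log N)^{(1-\alpha)/2}\exp\Big(-2\sqrt{(1-\alpha)\operatorname{artanh}(a)\log N}\Big).$$

Two effects compete here. A word seen $k$ times supports a bias correction accurate to about $e^{-\omega k}$. Words with intensity below about $N^{-1/k}$ are essentially never seen that often, and they make up a fraction $N^{-\beta/k}$ of the vocabulary. The product of these two quantities is largest at $k=\sqrt{\beta t/\omega}$.

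The last result measures how precise the frequency information must be.

**Theorem 3 (Approximate intensities).** *Under Assumptions 1–2, for every fixed $K$ and uniformly over $B\ge2$,*
$$\log\frac1{R_N^{B}}\asymp\log\log N+\frac{\sqrt{\log N}}{B^{1/4}}.$$

Brackets of any fixed ratio give error $\exp(-\Theta(\sqrt{\log N}))$. Brackets of ratio $(\log N)^2$ give only a power of $1/\log N$. The estimator (4) attains the upper bounds in all three theorems.

## 5 CONCLUSION

In the Poisson–Zipf model, the bound (1) can be replaced by one of order $(\log N)^{-(1-\alpha)}$, and by nothing smaller. Information about word frequencies improves this by the amounts given in Theorems 2 and 3.

The results are asymptotic in fixed dimension, and we do not track the dependence on $d$. They are worst-case statements, whose hard users depend on $N$. The lower bounds do not apply if directions are also assumed independent of counts. The exact order in Theorem 2 is proved only for $K=1$. Finally, the results concern estimation of $D^\star$. They do not contradict the reported accuracy of CDetect, since a biased statistic can still separate bots from humans.

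## REFERENCES

E. Ali. Sharp minimax rates and adaptive estimation of latent proportions in bivariate Poisson mixtures. arXiv:2611.26047, 2026.

Anonymous. The geometry of word usage: Training-free detection of LLM-driven social bots. Under review at ICLR, 2027.

A. Banerjee, I. Dhillon, J. Ghosh, and S. Sra. Clustering on the unit hypersphere using von Mises–Fisher distributions. *JMLR*, 6, 2005.

M. S. Baouendi and C. Goulaouic. Approximation of analytic functions on compact sets and Bernstein's inequality. *Trans. Amer. Math. Soc.*, 189, 1974.

T. Cai and M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 39, 2011.

DLMF. *NIST Digital Library of Mathematical Functions.*

A. Eremenko and P. Yuditskii. Uniform approximation of sgn x by polynomials and entire functions. *J. Anal. Math.*, 101, 2007.

S. Favaro and Z. Naulet. Near-optimal estimation of the unseen under regularly varying tail populations. arXiv:2104.03251, 2021.

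E. Greenshtein and Y. Ritov. Generalized maximum likelihood estimation of the mean of parameters of mixtures, with applications to sampling. arXiv:2107.09296, 2021.

J. Lee and E. H. Kennedy. Minimax rates for learning smooth populations of parameters. arXiv:2610.04135, 2026.

W. Lin, R. He, P. Liang, and J. Chen. Estimating majority-vote accuracy and other threshold metrics from few answers: Minimax rates. arXiv:2612.48663, 2026.

R. Nagata and K. Tanaka-Ishii. A new formulation of Zipf's meaning-frequency law through contextual diversity. *ACL*, 2025.

A. Orlitsky, A. T. Suresh, and Y. Wu. Optimal prediction of the number of unseen species. *PNAS*, 113, 2016.

Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.

C.-H. Rhee and P. Glynn. Unbiased estimation with square root convergence for SDE models. *Oper. Res.*, 63, 2015.

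J. Siciak. On some extremal functions and their applications in the theory of analytic functions of several complex variables. *Trans. Amer. Math. Soc.*, 105, 1962.

K. Tian, W. Kong, and G. Valiant. Learning populations of parameters. *NeurIPS*, 2017.

R. K. Vinayak, W. Kong, G. Valiant, and S. Kakade. Maximum likelihood estimation for learning populations of parameters. *ICML*, 2019.

Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory*, 62, 2016.

K. Zhou, K. Ethayarajh, D. Card, and D. Jurafsky. Problems with cosine as a measure of embedding similarity for high frequency words. *ACL*, 2022.

## A DETAILS OF THE MODEL AND THE ESTIMATOR

**Counts.** We have $\nu(\lambda)\le C\lambda^{\beta-1}$ for all $\lambda$, and $\nu(\lambda)\ge c\lambda^{\beta-1}$ for $\lambda\le1$. The joint density of $\lambda$ and $\{n=j\}$ is
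$$\frac{\alpha}{\Gamma(\beta)\,j!}\,e^{-\lambda}\lambda^{j-1-\alpha}.\tag{5}$$
Hence $\mathbb P(n=1)=\alpha$, and $\lambda$ given $n$ is Gamma$(n-\alpha,1)$.

Condition on $\lambda$ and let $Z\sim\text{Poisson}(\lambda)$. Then $1+Z$ is the size-biased version of $n$, so it dominates $n$ stochastically. For integers $k,q\ge1$ this gives
$$\mathbb P(n>k\mid\lambda)\le\frac{\lambda^k}{k!}\le\Big(\frac{e\lambda}k\Big)^k,\qquad \mathbb E[n^q\mid\lambda]^{1/q}\le1+\lambda+q.\tag{6}$$
The second bound follows by induction from $\mathbb EZ^q=\lambda\,\mathbb E(1+Z)^{q-1}$ and Minkowski's inequality. By the monotone likelihood ratio, $\mathbb P(n\ge k\mid\lambda)$ is nondecreasing in $\lambda$. Also
$$\mathbb P(n\ge k\mid\lambda)\ge\frac{\lambda^k}{k!\,(e^\lambda-1)}\ge\frac12\Big(\frac\lambda k\Big)^k\qquad(\lambda\le1).\tag{7}$$

**Existence of $\mathcal U$.** It suffices to show that the Fisher information $\nabla^2M_{P_0}(\vartheta_0)$ is nonsingular. Otherwise $\sum_i\ell_i(x)e^{\kappa_i\mu_i^\top x}=0$ on the sphere, for affine functions $\ell_i$ that are not all zero. Restrict to a generic great circle, parametrized by $z=e^{\mathrm i\theta}$. We obtain
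$$\sum_i r_i(z)\exp\big(\bar\zeta_iz+\zeta_i/z\big)=0,$$
where the $\zeta_i$ are distinct and the $r_i$ are Laurent polynomials, not all zero. The identity extends to all $z\ne0$. Along a ray on which the numbers $\operatorname{Re}(\bar\zeta_iz)$ are distinct, one nonzero term dominates as $z\to\infty$. This is a contradiction.

**The influence function.** Suppose $P$ is within total variation distance $\eta$ of $P_0$. The first two derivatives of $M_P$ then differ from those of $M_{P_0}$ by $O(\eta)$ on $\mathcal U$. For small $\eta$, Assumption 2 therefore holds and $\|\vartheta^\star-\vartheta_0\|=O(\eta)$. By the implicit function theorem, the derivative of $D^\star$ at $P$ in a direction $P'-P''$ is $\int\phi_P\,d(P'-P'')$, where
$$\phi_P(x)=-\nabla D(\vartheta^\star)^\top\big[\nabla^2M_P(\vartheta^\star)\big]^{-1}s_{\vartheta^\star}(x).\tag{8}$$
As $\eta\to0$, $\phi_P$ converges uniformly to $\phi:=\phi_{P_0}$. The function $\phi$ is continuous. It is nonconstant, because its variance under $P_0$ equals $\nabla D^\top[\nabla^2M_{P_0}]^{-1}\nabla D>0$ at $\vartheta_0$.

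**The expansion (2).** We use two published results.

- A function that is real-analytic near a compact subset of $\mathbb R^p$ is approximated on that set by polynomials of degree at most $k$ with uniform error $O(e^{-ck})$ (Siciak, 1962; Baouendi & Goulaouic, 1974).
- Let $E_k$ be the error of best uniform approximation of $\operatorname{sgn}$ on $J=[-1,-a]\cup[a,1]$ by polynomials of degree at most $k$. Eremenko & Yuditskii (2007) prove that $\sqrt j\,\big(\frac{1+a}{1-a}\big)^jE_{2j+1}$ has a positive finite limit. Thus
$$E_k\asymp k^{-1/2}e^{-\omega k}.\tag{9}$$

For general $K$, apply the first result to $(\vartheta,m)\mapsto s_\vartheta(m/\|m\|)$. Let $F_1$ be the first approximant and let the later $F_k$ be the consecutive differences.

For $K=1$, we have $s_\vartheta(x)=\int x'q_\vartheta(x')\,dx'-x$. By symmetry, a best approximant to $\operatorname{sgn}$ has the form $r\,p_k(r^2)$. Then $m\,p_k(\|m\|^2)$ approximates $m/\|m\|$ within $E_k$, and we again take differences. This proves (3).

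A polynomial of degree at most $k$ that is bounded by one on a fixed cube has coefficients of total size at most $C^k$. The set $\{a\le\|m\|\le1\}$ contains a cube. Hence the coefficients of $F_k(\vartheta,\cdot)$, each maximized over $\vartheta$, have total norm at most $C^k$.

**Weights with a prescribed mean.** For an entire function $\psi$, let $[z^n]$ denote coefficient extraction and put
$$W_\psi(n)=n!\,[z^n]\,(e^z-1)\psi(z).\tag{10}$$
Since $\mathbb P(n=j\mid\lambda)=\lambda^j/(j!(e^\lambda-1))$, we have $\mathbb E[W_\psi(n)\mid\lambda]=\psi(\lambda)$. If $\psi$ vanishes to order $k$ at zero, then $W_\psi(n)=0$ for $n\le k$.

## B PROOFS

### B.1 Proof of Proposition 1

By the strong law, $1/n_{\rm eff}\to\mathbb E[1/n]\ge\alpha$.

Draw $\rho\sim P_0$, and let each occurrence be $a\rho+\sqrt{1-a^2}\,\xi$, with $\xi$ uniform among the unit vectors orthogonal to $\rho$. Then $m=a\rho$ and $P=P_0$. The normalized word average $\tilde x$ satisfies $\rho^\top\tilde x\in[a,1]$, with value $a$ when $n=1$. By symmetry, $\mathbb E[\tilde x\mid\rho]=\chi\rho$ for a constant $\chi\in[a,1-\alpha(1-a)]$.

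The empirical resultant length therefore converges to $\chi\|\mathbb E\rho\|<\|\mathbb E\rho\|$. The fitted concentration is a continuous, strictly increasing function of that length. Its limit is thus below the true concentration, and the limiting score exceeds $D^\star$. □

### B.2 General Upper and Lower Bounds

**Lemma 1 (Upper bound).** *Let $\psi_k(\lambda)=\mathbb E[W_k\mid\lambda]$. The estimator (4) satisfies*
$$\mathbb E|\widehat D-D^\star|\le C\sum_{k\le k_0}\epsilon_k\,\mathbb E|1-\psi_k(\lambda)|+C\sum_{k>k_0}\epsilon_k+\frac{C^{k_0}}{\sqrt N}\max_{k\le k_0}(\mathbb EW_k^2)^{1/2}.$$

*Proof.* Let $G=\nabla M_P$. By (2), $G(\vartheta)=\sum_k\mathbb EF_k(\vartheta,m)$. Given $(\lambda,Q)$, the mean of $W_k\widehat F_k(\vartheta)$ is $\psi_k(\lambda)F_k(\vartheta,m)$. The first two terms therefore bound $\sup_{\mathcal U}\|\mathbb E\widehat G-G\|$.

The difference $\widehat G-\mathbb E\widehat G$ is a linear combination of centered sample averages that do not depend on $\vartheta$. Each averages a variable bounded by some $|W_k|$. The coefficients, maximized over $\vartheta$, have total norm at most $C^{k_0}$. The last term therefore bounds $\mathbb E\sup_{\mathcal U}\|\widehat G-\mathbb E\widehat G\|$.

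Strong convexity, $G(\vartheta^\star)=0$ and the definition of $\widehat\vartheta$ give
$$\gamma\|\widehat\vartheta-\vartheta^\star\|\le\|G(\widehat\vartheta)\|\le2\sup_{\mathcal U}\|\widehat G-G\|.$$
Finally, $D$ is Lipschitz on $\mathcal U$. □

**Lemma 2 (Lower bound).** *Fix a finite signed measure $\tau$ on the sphere with $\int\phi\,d\tau\ne0$. To each value $y$ of $Y$, assign measurably a signed measure $\sigma_y$ on occurrence laws with $\|m\|\ge a$. Suppose that, for some $k(y)$ and $b(y)$:*

1. *$|\sigma_y|$ is a probability measure, and $\int Q^{\otimes j}\,d\sigma_y(Q)=0$ for $0\le j\le k(y)$;*
2. *the image of $\sigma_y$ under $Q\mapsto\rho$ is $b(y)\tau$.*

*Let $g:(0,\infty)\to[-1,1]$ be measurable, and put $\bar g=\mathbb E[g(\lambda)\mid Y,n]$. If*
$$\mathbb E\big[\bar g^2\,\mathbf 1\{n>k(Y)\}\big]\le1/N,\tag{11}$$
*then $R_N\ge c_\tau\,|\mathbb E[g(\lambda)b(Y)]|$. The constant $c_\tau>0$ depends only on $\tau$ and the fixed parameters.*

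*Proof.* Let $\Pi_0$ be the law of the point mass $\delta_\rho$ when $\rho\sim P_0$. Define two users by
$$\Pi^\pm_\lambda=(1-\eta)\Pi_0+\eta\big(|\sigma_Y|\pm g(\lambda)\sigma_Y\big).$$
These are probability measures, since $|g|\le1$ and $\sigma_Y$ has total mass zero. Their direction laws $P_\pm$ are within total variation distance $\eta$ of $P_0$, and
$$P_+-P_-=2\eta\,\mathbb E[gb]\,\tau.$$
Fix $\eta$ so small that, throughout this neighborhood, Assumption 2 holds and $|\int(\phi_P-\phi)\,d\tau|\le\frac12|\int\phi\,d\tau|$. Integrating (8) along the segment from $P_-$ to $P_+$ gives
$$|D^\star_+-D^\star_-|\ge\eta\,|\mathbb E[gb]|\,\Big|\int\phi\,d\tau\Big|.$$

The pair $(Y,n)$ has the same law for both users. Given this pair, the occurrences have law
$$\int Q^{\otimes n}\,d\big[(1-\eta)\Pi_0+\eta|\sigma_Y|\big]\ \pm\ \eta\bar g\int Q^{\otimes n}\,d\sigma_Y.$$
The two laws of one observed word thus have densities $1\pm u$ with respect to their average, where $|u|\le|\bar g|\mathbf 1\{n>k(Y)\}$. By (11), their Hellinger affinity is
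$$\mathbb E\sqrt{1-u^2}\ge1-\mathbb Eu^2\ge1-1/N.$$
For $N$ words the affinity is at least $1/4$. The integral of the minimum of the two densities is at least half the squared affinity, hence at least $1/32$. Le Cam's two-point bound gives $R_N\ge|D^\star_+-D^\star_-|/64$. □

**One ambiguous word versus two unambiguous words.** The following choice works in Lemma 2 for every $K$. The maximizers of $\phi$ form a nonempty proper closed subset of the connected sphere. Let $v$ be a boundary point of this set. Choose $v_1$ with $v_1^\top v\ge a$ and $\phi(v_1)<\phi(v)$, and let $v_2=2(v_1^\top v)v-v_1$ be its reflection.

Let $\sigma$ give mass $\frac12$ to the occurrence law $\frac12(\delta_{v_1}+\delta_{v_2})$, and mass $-\frac14$ to each of the occurrence laws $\delta_{v_1}$ and $\delta_{v_2}$. The first law has mean $(v_1^\top v)v$. Conditions 1–2 hold with
$$k=1,\qquad b=1,\qquad \tau=\tfrac12\delta_v-\tfrac14\delta_{v_1}-\tfrac14\delta_{v_2},$$
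and $\int\phi\,d\tau>0$. Consequently, for any $g$ with $|g|\le1$,
$$\mathbb E\big[\bar g^2\mathbf 1\{n\ge2\}\big]\le1/N\quad\Longrightarrow\quad R_N\ge c\,|\mathbb Eg(\lambda)|.\tag{12}$$

### B.3 Proof of Theorem 1

**Lower bound.** Let $(x)_j$ denote the rising factorial, and take
$$g(\lambda)=\sum_{j\ge0}\frac{(-t\lambda)^j}{j!\,(1+\beta)_j}=\Gamma(1+\beta)(t\lambda)^{-\beta/2}J_\beta(2\sqrt{t\lambda}).$$
The Bessel bound $|J_\beta(x)|\le(x/2)^\beta/\Gamma(1+\beta)$ for $x\ge0$ (DLMF 10.14.4) gives $|g|\le1$.

By (5), $\mathbb E[\lambda^j\mid n]=(n-1+\beta)_j$. Termwise integration and Kummer's transformation (DLMF 13.2.39) give
$$\bar g(n)={}_1F_1(n-1+\beta;1+\beta;-t)=e^{-t}\,{}_1F_1(2-n;1+\beta;t).$$
For $n\ge2$, the last factor is the normalized Laguerre polynomial $L^{(\beta)}_{n-2}(t)/L^{(\beta)}_{n-2}(0)$. Its modulus is at most $e^{t/2}$ (DLMF 18.14.8). Thus $|\bar g(n)|\le N^{-1/2}$ for every $n\ge2$, and (12) applies.

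For words seen once,
$$\bar g(1)=\beta\int_0^1u^{\beta-1}e^{-tu}\,du\ge e^{-1}t^{-\beta}.$$
Hence $\mathbb Eg\ge\alpha e^{-1}t^{-\beta}-N^{-1/2}$, and $R_N^{\rm none}\ge ct^{-\beta}$.

**Upper bound.** Let $\operatorname{sinc}x=\sin(x)/x$ and $k_0=\lceil\sqrt t\rceil$. Use the weights (10) with
$$\psi_k(z)=\Big(1-\operatorname{sinc}^2\frac{\sqrt{tz}}{2k}\Big)^k.$$
This function is entire and vanishes to order $k$ at zero. For $\lambda>0$,
$$0\le1-\psi_k(\lambda)\le\min\{1,4k^3/(t\lambda)\}.$$
Integrating against $C\lambda^{\beta-1}$, with $0<\beta<1$, gives $\mathbb E|1-\psi_k|\le C(k^3/t)^\beta$.

To bound the weights, put $z=ne^{\mathrm i\theta}$ and $u=|\operatorname{Im}\sqrt z|=\sqrt n\,|\sin(\theta/2)|$. Since $|e^z|=e^{n-2u^2}$ and $u^2\le n$, we have $|e^z-1|\le2e^{n-u^2}$. Since $|\operatorname{sinc}\zeta|\le e^{|\operatorname{Im}\zeta|}$,
$$|\psi_k(z)|\le2^ke^{\sqrt t\,u}\le2^ke^{t/3+3u^2/4}.$$
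Cauchy's formula on $|z|=n$ now gives
$$|W_k(n)|\le2^{k+1}N^{1/3}\,\frac{n!\,e^n}{n^n}\,\frac1{2\pi}\int_{-\pi}^{\pi}e^{-n\sin^2(\theta/2)/4}\,d\theta\le C\,2^kN^{1/3},$$
because $n!\,e^n/n^n\le e\sqrt n$ and the integral is $O(n^{-1/2})$.

By Lemma 1 and (3), the risk is at most
$$Ct^{-\beta}\sum_kk^{3\beta}e^{-ck}+Ce^{-c\sqrt t}+C^{k_0}N^{-1/6}\le Ct^{-\beta}.\qquad\square$$

### B.4 Proof of Theorem 2

For $x>0$ and $k_*=\sqrt{\beta x/\omega}$, we use the identity
$$\omega k+\beta x/k=2\sqrt{\beta\omega x}+\omega(k-k_*)^2/k.\tag{13}$$

**Lower bound.** For $K=1$, the function $\phi$ is affine and nonconstant. Choose $v$ with $\phi(v)\ne\phi(-v)$, and put $\tau=\frac12(\delta_v-\delta_{-v})$. For $r\in J$, the law
$$Q_r=\tfrac{1+r}2\delta_v+\tfrac{1-r}2\delta_{-v}$$
has mean $rv$ and direction $\operatorname{sgn}(r)v$.

By Hahn–Banach duality, there is a signed measure $\sigma^{(k)}$ on $J$ of total variation one that annihilates polynomials of degree at most $k$ and has $\int\operatorname{sgn}\,d\sigma^{(k)}=E_k$. Identify $r$ with $Q_r$. Since $Q_r^{\otimes j}$ is polynomial of degree at most $j$ in $r$, conditions 1–2 of Lemma 2 hold with order $k$ and $b=E_k$.

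Take $x=t$ in (13), and put $\lambda_k=(k/e)e^{-t/k}$. For each integer $k\in[k_*,k_*+\sqrt{k_*}]$, set $g=1$ and $\sigma_\lambda=\sigma^{(k)}$ on $I_k=(\lambda_{k-1},\lambda_k]$. Elsewhere set $g=0$ and $\sigma_\lambda=\sigma^{(1)}$. On $I_k$, (6) gives $\mathbb P(n>k\mid\lambda)\le e^{-t}$, so (11) holds.

For these $k$ we have $\lambda_k\le1$ and $\lambda_k/\lambda_{k-1}\ge e^{t/k^2}\ge1+c$. Hence $\mathbb P(\lambda\in I_k)\ge c\lambda_k^\beta$. Lemma 2, (9) and (13) yield
$$R_N^{\rm exact}\ge c\sum_{k_*\le k\le k_*+\sqrt{k_*}}k^{\beta-1/2}e^{-\omega k-\beta t/k}\ge c\,k_*^\beta\,e^{-2\sqrt{\beta\omega t}}.$$
Since $k_*\asymp\sqrt t$, this is the claimed order.

**Upper bound.** Now take $x=t-A\sqrt t$ in (13), for a constant $A$ chosen below. Put $k_0=\lceil3k_*\rceil$, redefine $\lambda_k=ke^{-x/k}$, and let
$$W_k=\frac{\mathbf 1\{\lambda\ge\lambda_k,\ n\ge k\}}{\mathbb P(n\ge k\mid\lambda)}.$$
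Then $\psi_k=\mathbf 1\{\lambda\ge\lambda_k\}$, so $\mathbb E|1-\psi_k|\le C\lambda_k^\beta$. For large $N$, every $\lambda_k$ with $k\le k_0$ is at most one. Monotonicity and (7) then give $\mathbb EW_k^2\le2e^x$.

The last term of Lemma 1 is thus at most $C^{k_0}e^{-A\sqrt t/2}$. Since $k_0\le4\sqrt{\beta t/\omega}$, a large enough $A$ makes it at most $e^{-3\sqrt{\beta\omega t}}$. The middle term is at most $Ce^{-3\sqrt{\beta\omega x}}$. By (3) and (13), the first term is at most
$$Ce^{-2\sqrt{\beta\omega x}}\sum_{k\le k_0}k^{\beta-1/2}e^{-\omega(k-k_*)^2/k}.$$
Indices below $k_*/2$ contribute $O(e^{-ck_*})$ to the sum. The others contribute at most
$$Ck_*^{\beta-1/2}\sum_ke^{-\omega(k-k_*)^2/(4k_*)}\le Ck_*^\beta.$$
Finally, $\sqrt x\ge\sqrt t-A$, so the risk is at most $Ct^{\beta/2}e^{-2\sqrt{\beta\omega t}}$. □

### B.5 Proof of Theorem 3

Put $h=B^{-1/4}\sqrt t$ and $S=h+\log t$. Note that $h^2\sqrt B=t$ and $S\le2\sqrt t$. We prove $e^{-CS}\le R_N^B\le e^{-cS}$.

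**Lower bound.** Set
$$H=B^{-\lfloor h/\log B\rfloor},\qquad L=\lceil9t/S\rceil.$$
The interval $I=(H/B,H]$ is one bracket, and $e^{-h}\le H\le1$.

We first show that words in $I$ rarely occur more than $L$ times. If $h\ge1$, then $B\le t^2$, so $\log(1/H)\ge h-2\log t$. If $h<1$, this inequality is trivial. Since also $\log(1/H)\ge0$, we get
$$\log(1/H)\ge(h-2\log t)/9.$$
Moreover $L\ge4\sqrt t$, so $\log(L/e)\ge\frac13\log t$. Adding the two bounds gives $\log(L/(eH))\ge S/9$. By (6),
$$\mathbb P(n>L\mid\lambda)\le1/N\qquad(\lambda\in I).\tag{14}$$

Next we construct a perturbation that is invisible at counts $2,\dots,L$. Let
$$\Delta=\min\Big\{\int_{1/B}^1|p(y)|\,dy:\ \deg p\le L,\ p(0)=1\Big\}.$$
For such $p$, write $\|p\|$ for its maximum modulus on $[1/B,1]$. Chebyshev's extremal inequality gives
$$1=|p(0)|\le\Big(\frac{\sqrt B+1}{\sqrt B-1}\Big)^L\|p\|\le e^{CL/\sqrt B}\|p\|.$$
The interval has length at least $1/2$, so Markov's inequality gives $\|p'\|\le4L^2\|p\|$. Therefore $\int_{1/B}^1|p|\ge\|p\|/(16L^2)$. Since $L/\sqrt B\le1+9h$ and $L\le Ct$, it follows that $\Delta\ge e^{-CS}$.

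By $L^1$–$L^\infty$ duality, there is a function $u:[1/B,1]\to[-1,1]$ with
$$\int u(y)\,dy=\Delta,\qquad \int u(y)y^j\,dy=0\quad(1\le j\le L).$$
Define $g(\lambda)=e^{\lambda-1}(\lambda/H)^\alpha u(\lambda/H)$ on $I$, and $g=0$ elsewhere. Then $|g|\le1$, and (5) gives
$$\mathbb E\big[g(\lambda)\mathbf 1\{n=j\}\big]=\frac{\alpha H^{j-\alpha}}{e\,\Gamma(\beta)\,j!}\int_{1/B}^1u(y)y^{j-1}\,dy.$$
Because $g$ is supported on one bracket, $\bar g$ vanishes when $Y\ne H$ or $2\le n\le L$. Thus (14) verifies the hypothesis of (12). It also gives
$$\mathbb Eg\ge cH^\beta\Delta-1/N\ge e^{-CS},$$
where the last step uses $S\le2\sqrt t$. Hence $R_N^B\ge e^{-CS}$.

**Upper bound.** If $h\le\log t$, ignore $Y$. Theorem 1 then gives $R_N^B\le Ct^{-\beta}\le e^{-cS}$.

Suppose $h>\log t$. Put
$$k_0=\lceil h/240\rceil\le h/120,\qquad r=\lceil4\sqrt B\rceil\le5\sqrt B.$$
Define the Fejér polynomial $T$, of degree $r-1$, by
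$$T(\sin^2\theta)=\Big(\frac{\sin r\theta}{r\sin\theta}\Big)^2.$$
It satisfies $T(0)=1$ and $0\le T\le1$ on $[0,1]$. On $[1/B,1]$ it is at most $B/r^2\le1/16$. Let
$$p(y)=\sum_{j=k_0}^{2k_0}\binom{2k_0}{j}(1-T(y))^j\,T(y)^{2k_0-j}.$$
This polynomial vanishes to order at least $k_0$ at zero and takes values in $[0,1]$ on $[0,1]$. On $[1/B,1]$,
$$1-p\le4^{k_0}16^{-k_0}=4^{-k_0}.$$
Its degree is at most $\ell:=2k_0r\le t/(12h)$, and its coefficients satisfy $\sum_j|p_j|\le C^\ell$.

For every $k\le k_0$, use (10) with $\psi(z)=p(z/Y)$, discarding the lowest brackets:
$$W_k=\mathbf 1\{Y\ge e^{-h}\}\sum_{j<n}p_jY^{-j}\frac{n!}{(n-j)!}.$$
Its conditional mean is $\mathbf 1\{Y\ge e^{-h}\}\,p(\lambda/Y)$. Therefore
$$\mathbb E|1-\psi_k|\le\mathbb P(\lambda<e^{-h})+4^{-k_0}\le Ce^{-ch}.$$
Also $|W_k|\le\mathbf 1\{Y\ge e^{-h}\}\,C^\ell(1+n/Y)^\ell$. Using (6) and $\lambda\le Y$, we obtain
$$(\mathbb EW_k^2)^{1/2}\le(C\ell e^h)^\ell\le e^{2h\ell}\le N^{1/6},$$
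since $C\ell\le t\le e^h$ for large $N$. Lemma 1 and $k_0\le h\le\sqrt t$ now give
$$R_N^B\le Ce^{-ch}+C^{k_0}N^{-1/3}\le Ce^{-ch}.$$
Since $h>S/2$, this is at most $e^{-cS}$ after decreasing $c$. □
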